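\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}_n}
\newcommand{\nrm}[1]{\|#1\|_{\infty}}
\DeclareMathOperator{\Img}{Img}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sinc}{sinc}

\title{\bf Synchronization of Coupled Oscillators:\\
An Elementary Convergence Proof for the Inverse Kuramoto Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Huang, Jafarpour, and Bullo gives explicit bounds under which a connected Kuramoto network with positive symmetric weights has a stable synchronized state, and under which the Taylor series of the inverse Kuramoto map converges to that state. We derive both assertions from one iteration of functions of a single complex variable. The proof applies whenever the linearized phase differences along the edges are at most $\sqrt{2/(p+1)}$ in absolute value, where $p$ is the $\infty$-norm of the cutset projection. This region contains the original ones, strictly if the graph has a cycle. Stability has one necessary exception: a tree for which the bound is attained.
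\end{abstract}

\section{Introduction}

\paragraph{Problem description and motivation.}
The synchronized states of the Kuramoto model describe phase locking in oscillator networks and the operating points of lossless power grids. They solve a nonlinear system whose linearization is a Laplacian system. One would like to tell from the linearized solution whether a synchronized state exists, and then to compute that state.

D\"orfler, Chertkov, and Bullo~\cite{DCB} proposed a test based on the vector $\eta$ of linearized phase differences. Jafarpour and Bullo~\cite{JB} proved that a bound $\nrm{\eta}\le g(p)$ is sufficient for existence, where $p$ is the $\infty$-norm of the cutset projection and $g$ is the function in~\eqref{eq:constants} below. Huang, Jafarpour, and Bullo~\cite{HJB} expanded the true phase differences in powers of $\eta$. Their main result, \cite[Theorem~4]{HJB}, combines the existence test with absolute convergence of this series on a subregion determined by a spanning tree. More recent existence tests use convex optimization~\cite{Bacic} and do not concern the series.

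The convergence proof in~\cite{HJB} inverts the Kuramoto map in several complex variables. It uses pseudoinverses of complex Laplacians, Brouwer's theorem, covering maps, and expansions on Reinhardt domains. One of its estimates is also invalid for complex arguments (Remark~\ref{rem:gap}). The sequel~\cite{JHB} uses a fixed-point equation and the positivity of the arcsine coefficients to treat a different series, that of the edge flows. On a graph with a cycle, its convergence region does not contain that of~\cite{HJB} (Section~\ref{sec:compare}). We know of no other proof of the convergence statement of~\cite{HJB}.

\paragraph{Contribution.}
We give a self-contained proof of both parts of \cite[Theorem~4]{HJB} under the single, weaker hypothesis $\nrm{\eta}\le\sqrt{2/(p+1)}$. Trees are included, except that stability fails for a tree with $\nrm{\eta}=1$. The idea is to scale the frequencies by a complex number $t$ and to write the phase differences as $\arcsin(t)\,u$. A scalar inequality keeps the fixed-point iterates for $u$ within $1/5$ of their starting point, and the Schwarz lemma makes them converge. The limit gives the synchronized state and its expansion together. No complex Laplacian is inverted, no topological theorem is used, and no result of~\cite{HJB,JB,JHB} is assumed.

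Several ingredients are borrowed. Complex scaling of the data is the basis of holomorphic embedding~\cite{Trias}. That boundedness can replace a contraction estimate for holomorphic maps is classical~\cite{EH}; Cui and Sun~\cite{CS} apply this to power flow, on polydiscs centered at the linearized solution. The expansion of $\sin(z\arcsin t)$ is Newton's multiple-angle series. Our arguments for uniqueness and stability are the standard ones; see~\cite{JB,HJB}.

\section{Notation}

Let $G$ be a connected undirected graph with $n\ge2$ nodes and $m$ edges, without loops or parallel edges, and with weights $a_e>0$. Write $B\in\R^{n\times m}$ for an oriented incidence matrix, $\cA=\diag(a_e)$, and $L=B\cA B^\top$. A dagger denotes the Moore--Penrose pseudoinverse, and $\one^\perp$ is the space of real vectors with zero sum. Since $G$ is connected, $B^\top$ is injective on $\one^\perp$, and $LL^\dagger$ is the orthogonal projection onto $\one^\perp=\Img(B)$. Hence the \emph{cutset projection} $\cP=B^\top L^\dagger B\cA$ is a projection onto $\Img(B^\top)$, and
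\begin{equation}\label{eq:P}
B\cA\cP=B\cA,\qquad \cP^\top\!\cA\cP=\cA\cP .
\end{equation}
The norm $\nrm{\cdot}$ is the largest modulus of an entry for vectors, and the largest absolute row sum for matrices. Scalar functions act on vectors entrywise, and $\circ$ is the entrywise product. For $|t|\le1$,
\[
\arcsin t=\sum_{j\ge0}c_jt^{2j+1},\qquad
c_0=1,\quad c_j=\frac{1^2\,3^2\cdots(2j-1)^2}{(2j+1)!},
\]
and we put $h(t)=\arcsin(t)/t-1=\sum_{j\ge1}c_jt^{2j}$.

\section{Heterogeneous Kuramoto model}

The phases $\theta\in\mathbb{T}^n$ evolve according to
\begin{equation}\label{eq:model}
\dot\theta=\omega-B\cA\sin(B^\top\theta).
\end{equation}
After passing to a rotating frame, the natural frequencies satisfy $\omega\in\one^\perp$. States that differ by a common rotation are identified, and an equilibrium modulo rotations is called a \emph{synchronization manifold}. The set $S^G(\gamma)$ consists of the states represented by some $x\in\one^\perp$ with $\nrm{B^\top x}\le\gamma$.

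\section{Synchronization of the Kuramoto model}

Put $\eta=B^\top L^\dagger\omega$. Multiplying by $B^\top L^\dagger$ in one direction and by $B\cA$ in the other shows that $x\in\one^\perp$ is an equilibrium of~\eqref{eq:model} if and only if
\begin{equation}\label{eq:balance}
f_{\mathrm K}(x):=\cP\sin(B^\top x)=\eta .
\end{equation}
The function $f_{\mathrm K}$ is the \emph{Kuramoto map}. In terms of $y=B^\top x$, the equation reads
\begin{equation}\label{eq:y}
y=\eta+\cP(y-\sin y).
\end{equation}
Since $y-\sin y$ is odd and starts in degree three, comparison of degrees shows that \eqref{eq:y} has exactly one power series solution without constant term. It is $\sum_{j\ge0}A_{2j+1}(\eta)$, where $A_1(\eta)=\eta$ and
\begin{equation}\label{eq:A}
A_{2j+1}(\eta)=\cP\sum_{k=1}^{j}\frac{(-1)^{k+1}}{(2k+1)!}
\sum_{\alpha}A_{\alpha_1}(\eta)\circ\cdots\circ A_{\alpha_{2k+1}}(\eta).
\end{equation}
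Here $\alpha$ runs over the ordered $(2k+1)$-tuples of positive odd integers with sum $2j+1$, so $A_{2j+1}$ is homogeneous of degree $2j+1$. This is the Taylor series of $B^\top f_{\mathrm K}^{-1}$ found in~\cite{HJB}.

To state the theorem, set
\begin{equation}\label{eq:constants}
p=\nrm{\cP},\quad r=\sqrt{\frac{2}{p+1}},\quad
\gamma^*=\arccos\frac{p-1}{p+1},\quad
g(p)=\frac{p+1}{2}\sin\gamma^*-\frac{p-1}{2}\gamma^* .
\end{equation}
For a spanning tree with incidence matrix $B_{\mathrm s}$, let $B^\#_{\mathrm s}=(B_{\mathrm s}^\dagger B)^\top$. The hypotheses of \cite[Theorem~4]{HJB} for existence and for convergence are, respectively,
\begin{equation}\label{eq:old}
\nrm{\eta}\le g(p)
\qquad\text{and}\qquad
\nrm{B_{\mathrm s}^\top L^\dagger\omega}\le g(p)/\nrm{B^\#_{\mathrm s}} .
\end{equation}

\begin{theorem}[\textbf{Synchronization and convergence}]\label{thm:main}
Let $\omega\in\one^\perp$, and suppose that $\eta=B^\top L^\dagger\omega$ satisfies $\nrm{\eta}\le r$. This holds, in particular, under either condition in~\eqref{eq:old}. Then:
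\begin{enumerate}[(i)]
\item the model~\eqref{eq:model} has exactly one synchronization manifold $x^*$ in $S^G(\gamma^*)$, and it is locally exponentially stable unless $G$ is a tree and $\nrm{\eta}=1$;
\item $\sum_{j\ge0}\nrm{A_{2j+1}(\eta)}<\infty$ and $\sum_{j\ge0}A_{2j+1}(\eta)=B^\top x^*$.
\end{enumerate}
\end{theorem}

The proof uses three elementary lemmas from the Appendix and the function
\begin{equation}\label{eq:F}
F(t,z)=\frac{\sin(z\arcsin t)}{t}-z,\qquad |t|<1,\quad z\in\C .
\end{equation}
Its singularity at $t=0$ is removable. It is even in $t$ and vanishes at $t=0$, so it is divisible by $t^2$. It also vanishes at $z=-1,0,1$, which is why it is small near the segment $[-1,1]$.

\begin{proof}
Since $\Img(B_{\mathrm s})=\Img(B)$, we have $B^\#_{\mathrm s}B_{\mathrm s}^\top=B^\top$. So the second condition in~\eqref{eq:old} implies the first. The first implies $\nrm{\eta}\le r$ by Lemma~\ref{lem:const}(i).

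\emph{Existence and convergence.}
If $G$ is a tree, then $\cP=I$, $r=1$, and $\gamma^*=\pi/2$. In this case $B^\top x^*=\arcsin\eta$ solves~\eqref{eq:balance}. The series is the arcsine series, which converges absolutely on $[-1,1]$.

Suppose that $G$ has a cycle. Then $p\ge4/3$ by Lemma~\ref{lem:cycle}. By Lemma~\ref{lem:const}(ii) and continuity, there is $R\in(r,1)$ with $p\,h(R)\le3/8$. The vector $v=\eta/r$ has entries in $[-1,1]$. For complex $|t|<R$, define
\[
u_0(t)=v,\qquad u_{N+1}(t)=v-\cP F(t,u_N(t)).
\]
Each $u_N$ is holomorphic, is real for real $t$, and satisfies $\cP u_N=u_N$. If $\nrm{u_N(t)-v}\le1/5$, then Lemma~\ref{lem:scalar} applies to every entry of $u_N(t)$ and gives
\[
\nrm{u_{N+1}(t)-v}\le p\cdot\frac{8}{15}\,h(R)\le\frac15 .
\]
This bound therefore holds for all $N$. Because $F$ is divisible by $t^2$, induction shows that $u_{N+1}-u_N=O(t^{2N+2})$ as $t\to0$. The Schwarz lemma, applied to each entry, yields
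\[
\nrm{u_{N+1}(t)-u_N(t)}\le\frac25\,(|t|/R)^{2N+2}.
\]
Thus $u_N$ converges locally uniformly on $|t|<R$ to a holomorphic function $u$ with $\cP u=u$, $\nrm{u}\le6/5$, and $u+\cP F(t,u)=v$. By~\eqref{eq:F}, the function $y(t)=\arcsin(t)\,u(t)$ satisfies
\[
\cP\sin y(t)=t\,\cP\bigl(u+F(t,u)\bigr)=tv .
\]

The vector $y(r)$ is real and is fixed by $\cP$, so $y(r)=B^\top x^*$ for some $x^*\in\one^\perp$. This $x^*$ solves~\eqref{eq:balance}, and Lemma~\ref{lem:const}(ii) gives
\[
\nrm{B^\top x^*}\le\tfrac65\arcsin r<\gamma^*<\pi/2 .
\]
Moreover, $y(0)=0$ and $y(t)$ solves~\eqref{eq:y} with $tv$ in place of $\eta$. Comparing powers of $t$ identifies its Taylor series as $\sum_jA_{2j+1}(v)t^{2j+1}$. Since $r<R$, this series converges absolutely to $y(r)$ at $t=r$. This proves part~(ii) and the existence claim of part~(i).

\emph{Uniqueness and stability.}
Let $x,x'$ be equilibria in $S^G(\gamma^*)$, and put $y=B^\top x$, $y'=B^\top x'$. Subtract their equilibrium equations and multiply by $(x-x')^\top$ to get
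\[
\sum_e a_e(y_e-y'_e)(\sin y_e-\sin y'_e)=0 .
\]
The sine is strictly increasing on $[-\pi/2,\pi/2]$, so $y=y'$ and $x=x'$. Outside the exceptional case we have $\nrm{B^\top x^*}<\pi/2$. The Jacobian $-B\cA\diag(\cos(B^\top x^*))B^\top$ is then negative definite on $\one^\perp$, which gives local exponential stability.
\end{proof}

\begin{remark}
\begin{enumerate}[1)]
\item The statement in~\cite{HJB} takes $\gamma^*<\pi/2$, which excludes trees. Once trees are admitted, the exception in part~(i) is necessary. For two oscillators with weight $a$ and $\eta=1$, the phase difference obeys $\dot\varphi=2a(1-\sin\varphi)$, whose equilibrium is unstable.
\item The proof also bounds the terms of the series. For real $\eta\in\Img(B^\top)$,
\[
\nrm{A_{2j+1}(\eta)}\le\gamma^*\,(\nrm{\eta}/r)^{2j+1}.
\]
By homogeneity it suffices to take $\nrm{\eta}=r$. If $G$ has a cycle, this is Cauchy's estimate for $y$ on $|t|=r$, where $\nrm{y}\le\frac65\arcsin r$. For a tree it follows from $c_j\le1$.
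\end{enumerate}
\end{remark}

\begin{remark}\label{rem:gap}
The theorem on the range of the complex Kuramoto map in the appendix of~\cite{HJB} is proved using the bound
\[
\Bigl|\sinc z-\frac{1+\sinc\gamma^*}{2}\Bigr|\le\frac{1-\sinc\gamma^*}{2}
\qquad(|z|\le\gamma^*),
\]
where $\sinc z=\sin(z)/z$. This is true for real $z$. It fails for every nonzero imaginary $z$, where $\sinc z>1$. We neither use nor assert that auxiliary theorem. The main theorem concerns the series of homogeneous terms at a real vector $\eta$, and for this it is enough to consider complex multiples of $\eta$.
\end{remark}

\section{Comparison of thresholds}\label{sec:compare}

Let $G$ have a cycle, and put $q=\nrm{I-\cP}$. The radius obtained for the flow series in \cite[Theorem~5]{JHB} equals $g(2q+1)$. We have $q\ge p-1$ and $p>1$, so $2q+1>p$. Formula~\eqref{eq:g} below shows that $g$ is strictly decreasing and that
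\[
g(2q+1)<g(p)<r .
\]
The second condition in~\eqref{eq:old} admits vectors $\eta$ of norm exactly $g(p)$, because $B_{\mathrm s}^\top L^\dagger\omega$ ranges over all of $\R^{n-1}$. Hence the region of~\cite{JHB} does not contain that of~\cite{HJB}, while Theorem~\ref{thm:main} covers the real frequency vectors of both. For the unweighted triangle, $p=4/3$ and $q=1$, and the three radii are approximately $0.685$, $0.917$, and $0.926$.

\section{Conclusion}

After the substitution $y=\arcsin(t)\,u$, one bounded iteration gives both the synchronized state and the convergence of its Taylor series for real $\eta$ with $\nrm{\eta}\le\sqrt{2/(p+1)}$. In particular, the series converges wherever the test $\nrm{\eta}\le g(p)$ holds, and the spanning tree condition can be dropped. We do not claim that this radius is optimal for graphs with cycles.

\section*{Appendix}

The first lemma is the estimate that keeps the iteration bounded.

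\begin{lemma}\label{lem:scalar}
If $|t|<1$ and $z\in\C$ is within distance $1/5$ of $[-1,1]$, then $|F(t,z)|\le\frac{8}{15}h(|t|)$.
\end{lemma}

\begin{proof}
The function $f(t)=\sin(z\arcsin t)$ solves $(1-t^2)f''-tf'+z^2f=0$ with $f(0)=0$ and $f'(0)=z$. Its Taylor coefficients thus satisfy $(k+1)(k+2)f_{k+2}=(k^2-z^2)f_k$, which gives
\[
F(t,z)=(z-z^3)\sum_{j\ge1}c_jt^{2j}\prod_{i=2}^{j}\Bigl(1-\frac{z^2}{(2i-1)^2}\Bigr).
\]
Put $\sigma=|z|^2$ and $b=\operatorname{Im}z$, so that $b^2\le1/25$. For real $k$,
\begin{equation}\label{eq:mod}
|k^2-z^2|^2=(k^2-\sigma)^2+4k^2b^2 .
\end{equation}
If $k\ge3$, then $b^2\le\sigma\le k^2$, so the right side is at most $(k^2+b^2)^2$. Hence $|1-z^2/k^2|\le1+1/(25k^2)$. Since $\sum_{i\ge2}(2i-1)^{-2}<1/4$, each product above has modulus at most $e^{1/100}\le100/99$.

Next we show that $|z-z^3|\le66/125$. If $|\operatorname{Re}z|\ge1$, then $z$ is within $1/5$ of $1$ or $-1$, and $|z-z^3|\le\frac15\cdot\frac65\cdot\frac{11}5=\frac{66}{125}$. Otherwise $\sigma\le26/25$, and \eqref{eq:mod} with $k=1$ gives
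\[
|z-z^3|^2\le\sigma(1-\sigma)^2+\tfrac{4}{25}\sigma\le\tfrac14 .
\]
Indeed, the middle expression is at most $\frac14(1-\sigma)+\frac14\sigma$ if $\sigma\le1$, and at most $\frac{26}{25}(\frac1{625}+\frac4{25})$ if $\sigma>1$. The lemma follows because $\frac{66}{125}\cdot\frac{100}{99}=\frac8{15}$.
\end{proof}

The second lemma separates trees from all other graphs. The first half of its proof is the usual effective resistance bound for an edge on a cycle.

\begin{lemma}\label{lem:cycle}
If $G$ has a cycle, then $p\ge4/3$.
\end{lemma}

\begin{proof}
Take a shortest cycle, of length $\ell\ge3$, and an edge $e$ of least weight on it. Let $w$ be column $e$ of $\cP$, and let $d=w_e$. As $w\in\Img(B^\top)$, its signed sum around the cycle is zero. By~\eqref{eq:P} and the Cauchy--Schwarz inequality,
\[
a_ed=\sum_fa_fw_f^2\ge a_e\Bigl(d^2+\frac{d^2}{\ell-1}\Bigr),
\qquad\text{so}\qquad 0\le d\le\frac{\ell-1}{\ell}.
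\]
Let $x_i$ be the unweighted distance in $G-e$ from a fixed endpoint of $e$ to node $i$, and put $z=B^\top x$. Then $|z_e|=\ell-1$, and $|z_f|\le1$ for $f\ne e$. Row $e$ of the identity $z=\cP z$ gives $\ell-1\le d(\ell-1)+(p-d)$. Therefore $p\ge\ell-1-(\ell-2)d\ge2-2/\ell\ge4/3$.
\end{proof}

The last lemma compares the constants in~\eqref{eq:constants}.

\begin{lemma}\label{lem:const}
For a real number $p\ge1$, define $r$, $\gamma^*$, and $g(p)$ by~\eqref{eq:constants}. Then:
\begin{enumerate}[(i)]
\item $g(p)\le r$, with equality only for $p=1$;
\item if $p\ge4/3$, then $p\,h(r)<3/8$ and $\frac65\arcsin r<\gamma^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part~(i), note that $\cos\gamma^*=1-r^2$. The substitution $\cos\theta=1-r^2s^2$ gives
\begin{equation}\label{eq:g}
g(p)=\frac1{r^2}\int_0^{\gamma^*}(\cos\theta-\cos\gamma^*)\,d\theta
=r\int_0^1\frac{2(1-s^2)}{\sqrt{2-r^2s^2}}\,ds .
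\end{equation}
The last integral increases strictly with $r$ and equals $g(1)=1$ at $r=1$.

For part~(ii), we have $r^2\le6/7$, and we reduce both claims to this endpoint. There the bounds $s-s^3/3<\arctan s<s$ give
\[
\arcsin\sqrt{6/7}=\frac\pi2-\arctan\frac1{\sqrt6}<1.186,\qquad
\arccos\frac17=\frac\pi2-\arctan\frac1{\sqrt{48}}>1.426 .
\]
Since $p=2/r^2-1$,
\[
p\,h(r)=\frac13+\sum_{j\ge1}(2c_{j+1}-c_j)\,r^{2j}.
\]
This is a convex function of $r^2$, because $c_{j+1}/c_j=\frac{(2j+1)^2}{(2j+2)(2j+3)}>\frac12$ for $j\ge2$. At $r^2=0$ its value is $1/3$. At $r^2=6/7$ its value is less than $\frac43(1.186\sqrt{7/6}-1)<\frac38$. This proves the first claim.

For the second, put $\lambda=\arcsin r$, so that $\gamma^*=\arccos(\cos^2\lambda)$. This function of $\lambda$ vanishes at $0$ and has the decreasing derivative $2\cos\lambda/\sqrt{1+\cos^2\lambda}$. Hence $\gamma^*/\lambda$ is decreasing, and for $r^2\le6/7$ it exceeds $1.426/1.186>6/5$.
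\end{proof}

\end{document}
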